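# How far apart the quantile estimators can be under mixing and negative association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dudek and Kuczmaszewska (2024) gave a common Bahadur representation for eight quantile estimators under four types of dependence. We determine the worst-case almost sure size of the largest difference between these estimators, for identically distributed observations whose density is positive and continuous near the quantile. It has order $\log n/n$ under $\varphi$-mixing and $(\log\log n/n)^{1/2}$ under negative association. For mixing coefficients bounded by $e^{-\Lambda(n)}$, where $\Lambda$ increases to infinity and $\Lambda(x^2)\sim\Lambda(x)$, it has order $\log^2n/(n\Lambda(n))$ under $\rho^*$-mixing and size $n^{-1+(\log2+o(1))/(2\Lambda(n))}$ under $\rho$-mixing. Each bound is attained infinitely often by a strictly stationary sequence. Hence no expansion shared by the eight estimators can have a remainder of smaller size throughout the corresponding class.

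**Keywords** Quantile estimator · Spacing · Lower bound · Mixing · Negative association

## 1 Introduction

Consider random variables $\{X_n,n\ge1\}$ with a common distribution function $F$. Fix $0<p<1$ and put $Q_p=\inf\{x:F(x)\ge p\}$. Throughout we assume that

$$F\text{ has a positive continuous density in a neighborhood of }Q_p.\tag{D}$$

Write $F_n$ for the empirical distribution function and $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics. For noninteger $t$ define $X_{(t)}$ by linear interpolation. With $k_n=\lfloor np\rfloor$, the eight estimators of $Q_p$ taken from Dielman et al. (1994) are

$$E_1=X_{(np+1/2)},\quad E_2=X_{(np)},\quad E_3=X_{(k_n)},\quad E_4=X_{(k_n+1)},$$
$$E_5=X_{(\lfloor np+1/2\rfloor)},\quad E_6=X_{(\lceil np\rceil)},\quad E_7=X_{((n+1)p)},\quad E_8=\tfrac12(E_4+E_6).$$

Their largest difference $\Delta_n=\max_{i,j}|E_i-E_j|$ satisfies

$$E_4-E_3\le\Delta_n\le X_{(k_n+2)}-X_{(k_n)}.\tag{1}$$

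The representation of Bahadur (1966) was extended to mixing sequences by Sen (1972) and Babu and Singh (1978). Negative association was treated by Ling (2008), Xing and Yang (2011) and Xu et al. (2013). Dudek and Kuczmaszewska (2024) observed in simulations that the eight estimators behave alike in large samples, and gave the same representation for all of them. Under their assumptions this yields $\Delta_n=O(n^{-3/4+\delta})$ for $\varphi$- and $\rho$-mixing sequences, and $\Delta_n=O(n^{-1/2+\delta})$ for $\rho^*$-mixing and negatively associated ones.

The size of $\Delta_n$ limits every possible improvement of such a result. Whatever main term $A_n$ is used, and however many corrections it contains,

$$\max_i|E_i-A_n|\ge\Delta_n/2.\tag{2}$$

For independent observations spacings are well understood. Devroye (1981) and Deheuvels (1984) proved strong laws for the maximal spacing, and Nagaraja et al. (2015) described the spacings around an order statistic. Gao et al. (2026) showed that nearest-neighbor radii at a fixed point keep their usual scale under geometric mixing. For the mixing classes considered here, Rosenthal-type inequalities can be used to get $\Delta_n=O(n^{-1+\delta})$. We know of no earlier sharp bounds under $\rho$- or $\rho^*$-mixing, nor of extremal examples for these classes or for negative association.

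We recall the four conditions. Let $\mathcal F_S=\sigma(X_i,i\in S)$. Let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\mathrm{Corr}(f,g)|$ over $f\in L^2(\mathcal A)$ and $g\in L^2(\mathcal B)$.

**Definition 1** (Joag-Dev and Proschan (1983)) The sequence is negatively associated (NA) if $\mathrm{Cov}(f(X_i,i\in S),g(X_i,i\in T))\le0$ for all disjoint finite $S,T$ and all bounded, coordinatewise nondecreasing Borel functions $f,g$.

**Definition 2** The sequence is $\varphi$-, $\rho$- or $\rho^*$-mixing if the corresponding coefficient tends to zero:

$$\varphi(n)=\sup\{|P(B|A)-P(B)|:\ m\ge1,\ A\in\mathcal F_{[1,m]},\ B\in\mathcal F_{[m+n,\infty)},\ P(A)>0\},$$
$$\rho(n)=\sup_m\rho(\mathcal F_{[1,m]},\mathcal F_{[m+n,\infty)}),\qquad \rho^*(n)=\sup_{\mathrm{dist}(S,T)\ge n}\rho(\mathcal F_S,\mathcal F_T).$$

Both $\varphi$-mixing and $\rho^*$-mixing imply $\rho$-mixing. We measure mixing rates on the following scale, which includes logarithmic and arbitrarily slow rates.

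**Definition 3** A nondecreasing function $\Lambda:[1,\infty)\to(0,\infty)$ belongs to $\mathcal L$ if $\Lambda(x)\to\infty$ and $\Lambda(x^2)/\Lambda(x)\to1$.

**Remark 1** For $\Lambda\in\mathcal L$ the function $t\mapsto\Lambda(e^t)$ is slowly varying. Thus $\Lambda(n)=(\log n)^{o(1)}$ and $\Lambda(n^a)\sim\Lambda(n)$ for $a>0$. Every sequence tending to infinity eventually dominates some $\Lambda\in\mathcal L$: take $\Lambda=j$ on $[x_j,x_{j+1})$, with $x_{j+1}\ge x_j^2$ increasing fast enough.

We use the following known results.

**Lemma 1** *For a Borel set $B$ put $S_{a,m}=\sum_{i=a+1}^{a+m}(I(X_i\in B)-P(X_1\in B))$.*

1. *(Shao (1995), Theorem 1.1) Under $\rho$-mixing, $\mathbb E\max_{m\le n}S_{a,m}^2\le K_n\,nP(X_1\in B)$. Here $K_n=K\exp(K\sum_{0\le j\le\log_2n}\rho(2^j))$, and $K\ge1$ does not depend on $a,n,B$.*
2. *(Bradley (1992); Peligrad and Gut (1999)) Under $\rho^*$-mixing, $\mathbb ES_{a,n}^2\le K^*nP(X_1\in B)$, with $K^*$ independent of $a,n,B$.*
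3. *Under NA, if $B$ is a half-line and $x>0$, then $P(\max_{m\le n}|S_{0,m}|\ge x)\le8e^{-2x^2/n}$.*

For part 3, the comparison theorem of Shao (2000) bounds $\mathbb E\exp(t\max_m(\pm S_{0,m}))$, $t>0$, by its value for independent summands. By the inequalities of Doob and Hoeffding that value is at most $4e^{nt^2/8}$.

**Lemma 2** (Csáki and Fischer (1963); see Bradley (2005)) *If the $\sigma$-fields $\mathcal A_j\vee\mathcal B_j$, $j\ge1$, are independent, then $\rho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal B_j)=\sup_j\rho(\mathcal A_j,\mathcal B_j)$.*

The paper has two aims. In Section 2 we prove the bounds in Table 1, without assuming stationarity or excluding ties. In Section 3 we construct strictly stationary sequences that attain them.

**Table 1** Worst-case almost sure size of $n\Delta_n$ under (D), for $\Lambda\in\mathcal L$

| Dependence | Size of $n\Delta_n$ |
|---|---|
| $\varphi$-mixing | $\log n$ |
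| $\rho^*(n)\le e^{-\Lambda(n)}$ | $\log^2n/\Lambda(n)$ |
| $\rho(n)\le e^{-\Lambda(n)}$ | $\exp\{(\frac{\log2}{2}+o(1))\log n/\Lambda(n)\}$ |
| NA | $(n\log\log n)^{1/2}$ |

The first row and the upper bound in the last row use standard arguments and are included for comparison. The main results are the two middle rows and the NA example.

## 2 Almost sure comparison of estimators

Replacing $X_i$ by $F(X_i)$ preserves NA and does not increase the mixing coefficients. By (D), $F^{-1}$ is bi-Lipschitz near $p$. In the proofs of this section we may therefore assume that $F(u)=u$ on a neighborhood $\mathfrak D$ of $p$. Let $h(N,w)$ be the supremum of $P(X_1,\dots,X_N\notin I)$ over open intervals $I\subset\mathfrak D$ of length $w$.

**Lemma 3** *Let the sequence be $\rho$-mixing, $0<\delta<1/4$ and $1/N\le w_N\to0$. Suppose that $h(N,w_N)\le N^{-1/2-2\delta}$ for large $N$. Then almost surely, for all large $N=2^j$, we have $\Delta_n\le4w_N$ whenever $N\le n\le2N$.*

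*Proof* Put $a_N=N^{-1/2+\delta}$. Since $K_{2N}=N^{o(1)}$, Lemma 1 gives, for $u=p\pm a_N$,

$$P\Big(\max_{n\le2N}n|F_n(u)-u|>Na_N/2\Big)\le N^{-2\delta+o(1)}.$$

By the Borel–Cantelli lemma, almost surely for large dyadic $N$,

$$p-a_N<X_{(k_n)}\le X_{(k_n+2)}\le p+a_N,\qquad N\le n\le2N.\tag{3}$$

The interval $[p-a_N,p+a_N]$ contains at most $2N^{1/2+\delta}$ intervals $(mw_N,(m+1)w_N)$, $m\in\mathbb Z$. The probability that $X_1,\dots,X_N$ miss one of them is at most $2N^{-\delta}$, which is summable over dyadic $N$. If none is missed, each of the two spacings in (3) is at most $2w_N$. Now use (1). □

The next inequality is the key to the $\rho^*$-mixing case. Averaging over random splittings of the index set is an idea used for moments by Bradley (1992) and Bryc and Smoleński (1993). We apply it to a generating function.

**Lemma 4** *Let $\beta_1,\dots,\beta_M$ take values in $\{0,1\}$, with $P(\beta_j=0)\le1/16$. Suppose that any two disjoint subfamilies have maximal correlation at most $\varepsilon$. Put $Y=\lfloor M/12\rfloor$. If $0<\lambda\le Y$ and $\varepsilon e^\lambda\le1/2$, then*

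$$P(\beta_1=\dots=\beta_M=0)\le e^{-\sqrt{\lambda Y}}.$$

*Proof* Write $B_S=\sum_{j\in S}\beta_j$ and $B=\sum_j\beta_j$. For $0\le s\le1$ let $G(s)=\mathbb Es^B$, with $0^0=1$. For every $S$,

$$G(s)\le\mathbb Es^{B_S}\,\mathbb Es^{B_{S^c}}+\frac\varepsilon2\big(\mathbb Es^{2B_S}+\mathbb Es^{2B_{S^c}}\big).$$

Average over all $2^M$ sets $S$. The second term becomes $\varepsilon G((1+s^2)/2)$. With $\beta'$ an independent copy of $\beta$, the first becomes

$$\mathbb E\prod_j\frac{s^{\beta_j}+s^{\beta_j'}}2\le\mathbb E\prod_j\Big(\frac{1+s}2\Big)^{\beta_j+\beta_j'}=G\Big(\frac{1+s}2\Big)^2.$$

Put $g(y)=G(1-1/y)$ for $y\ge1$. For $s=1-1/y$ we have $(1+s^2)/2\le1-1/(y+1)$. Hence

$$g(y)\le g(2y)^2+\varepsilon g(y+1).\tag{4}$$

Define $u(y)=2\sqrt{\lambda Y}-\lambda y$ for $y\le\sqrt{Y/\lambda}$, and $u(y)=Y/y$ otherwise. Then $u$ is $\lambda$-Lipschitz and $u(y)\le Y/y$. Also $2u(2y)\ge u(y)$, because $yu(y)$ is nondecreasing.

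We show by downward induction that $g(y)\le\frac12e^{-u(y)}$ for integers $1\le y\le2Y$. For $Y\le y\le2Y$, Markov's inequality gives

$$g(y)\le P(B\le M/2)+e^{-M/(4Y)}\le\frac18+e^{-3}<\frac1{2e}\le\frac12e^{-u(y)}.$$

For $y<Y$, the induction hypothesis and (4) give

$$g(y)\le\tfrac14e^{-2u(2y)}+\tfrac12\varepsilon e^\lambda e^{-u(y)}\le\tfrac12e^{-u(y)}.$$

Finally, $g(1)=P(B=0)$ and $u(1)\ge\sqrt{\lambda Y}$. □

**Theorem 1** *Let $\{X_n,n\ge1\}$ be identically distributed and satisfy (D), and let $\Lambda\in\mathcal L$. The following hold almost surely.*

1. *Under $\varphi$-mixing, $\Delta_n=O(\log n/n)$.*
2. *If $\rho^*(n)\le e^{-\Lambda(n)}$ for large $n$, then $\Delta_n=O\big(\log^2n/(n\Lambda(n))\big)$.*
3. *If $\rho(n)\le e^{-\Lambda(n)}$ for large $n$, then*
$$\limsup_{n\to\infty}\frac{\Lambda(n)\log(n\Delta_n)}{\log n}\le\frac{\log2}2.$$
4. *Under NA, $\Delta_n=O\big((\log\log n/n)^{1/2}\big)$.*

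*Proof* Let $I\subset\mathfrak D$ be an open interval of length $w\le1/4$.

*Part 1.* Choose $d$ with $\varphi(d)\le1/32$ and put $r=\lfloor1/(4w)\rfloor$. Consider $r$ consecutive events of the form $\{X_{jd}\in I\}$. Decomposing their union according to the last one that occurs shows that it has probability at least $rw(1-rw-\varphi(d))\ge1/16$. Given that the earlier groups of $r$ variables missed $I$, the next group thus misses $I$ with probability at most $31/32$. Hence

$$h(N,w)\le(31/32)^{\lfloor4Nw/d\rfloor}.$$

This is at most $1/N$ for $w=A\log N/N$ with $A$ large, and Lemma 3 applies.

*Part 2.* Put $w=A\log^2N/(N\Lambda(N))$ and $m=\lceil16K^*/w\rceil$. By Lemma 1 and Chebyshev's inequality, a block of $m$ consecutive observations misses $I$ with probability at most $1/16$.

Take $M=\lfloor N/(2m)\rfloor$ alternate blocks in $[1,N]$, and let $\beta_j$ indicate that the $j$-th of them hits $I$. Since $m=N^{1-o(1)}$, Lemma 4 applies for large $N$ with $\varepsilon=e^{-\Lambda(m)}$ and $\lambda=\Lambda(N)/2$. Moreover, $\lambda Y\ge cA\log^2N$, where $c>0$ depends only on $K^*$. So $h(N,w)\le1/N$ if $A$ is large, and Lemma 3 applies.

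*Part 3.* We have $\rho(2^j)=o(1/\Lambda(2^j))$, and $j\mapsto\Lambda(2^j)$ is slowly varying. Karamata's theorem gives $\log K_N=o(\log N/\Lambda(N))$. Fix $0<\delta<1/4$ and set

$$J=\Big\lceil\Big(\frac12+3\delta\Big)\frac{\log N}{\Lambda(N)}\Big\rceil,\quad m=\lfloor N2^{-J-1}\rfloor,\quad\varepsilon=e^{-\Lambda(m)},\quad w=\frac{K_N}{\varepsilon m}.$$

Then $m=N^{1-o(1)}$ and $\Lambda(m)\sim\Lambda(N)$.

Let $h_j$ be the supremum of the probability of missing $I$ over blocks of length $m_j=(2^{j+1}-1)m$. Chebyshev's inequality gives $h_j\le h_0\le K_N/(mw)=\varepsilon$. A block of length $m_{j+1}$ contains two blocks of length $m_j$ at distance greater than $m$. Therefore

$$h_{j+1}\le h_j^2+\varepsilon h_j\le2\varepsilon h_j.$$

As $m_J\le N$, we get $h(N,w)\le(2\varepsilon)^J=N^{-1/2-3\delta+o(1)}$. Since $\Lambda(N)^2=o(\log N)$,

$$\log(Nw)=J\log2+\log K_N+O(\Lambda(N))=\Big(\frac12+3\delta+o(1)\Big)\frac{\log2\,\log N}{\Lambda(N)}.$$

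Apply Lemma 3 and let $\delta\to0$ along a sequence.

*Part 4.* Put $a_N=3(\log\log N/N)^{1/2}$. For $u=p\pm a_N$, Lemma 1 gives

$$P\Big(\max_{n\le2N}n|F_n(u)-u|>Na_N/2\Big)\le8(\log N)^{-9/4}.$$

This is summable over dyadic $N$. Thus (3) holds with this $a_N$, and (1) completes the proof. □

## 3 Extremal sequences and limits of a common representation

It suffices to construct sequences with the uniform distribution on $(0,1)$. All the gaps below shrink to $p$, so applying $F^{-1}$ gives examples with any marginal satisfying (D).

Each construction produces an interval missed by the sample. The next lemma places this interval between $E_3$ and $E_4$.

**Lemma 5**

1. *Suppose that $X_1,\dots,X_N\notin(s,s+h)$ and that $F_{n_1}(s)\ge p\ge F_{n_2}(s)$, where $1/p\le n_1\le n_2\le N$. Then $E_4-E_3\ge h$ for some sample size $n\in[n_1,n_2]$.*
2. *For independent uniform observations and any even integers $N_l\uparrow\infty$, almost surely there are infinitely many $l$ with*
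$$F_{N_l/2}(p)\ge p\ge F_{N_l}(p+2N_l^{-1/2}).\tag{5}$$

*Proof* The integer $nF_n(s)-k_n$ changes by at most one at each step, so it vanishes for some $n\in[n_1,n_2]$. For this $n$ we have $E_3\le s$ and $E_4\ge s+h$.

By the central limit theorem, the probability of (5) has a positive limit. Hence (5) occurs infinitely often with positive probability, and by the Hewitt–Savage law with probability one. □

We call $(p+N^{-1/2},p+2N^{-1/2})$ the *window* of $N$. It contains $\lfloor N^{-1/2}/w\rfloor$ disjoint open intervals of length $w$, which we call *cells*.

**Example 1** Take independent uniform observations, $N=2^l$ and $w=\log N/(4N)$. The first $N$ observations miss a given cell with probability $(1-w)^N\sim N^{-1/4}$, and these events are negatively correlated. By Chebyshev's inequality, some cell is missed with probability at least $1-N^{-1/4+o(1)}$. The Borel–Cantelli lemma and Lemma 5 give $\limsup n(E_4-E_3)/\log n>0$ almost surely. So part 1 of Theorem 1 is sharp.

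For the other mixing classes we give each cell its own process. Superposing independent components by means of Lemma 2 is a familiar method in Bradley's constructions of mixing sequences.

Let $\xi$ be a $0$–$1$ sequence. Its *$v$-thinning* is the sequence $Y_i=(V_i,V_i\xi_i)$, where the $V_i$ are independent Bernoulli$(v)$ variables, independent of $\xi$.

**Lemma 6** *Suppose that for every large $N$ there are $w_N>0$ and a strictly stationary $0$–$1$ sequence $\xi=\xi^{(N)}$ such that*

- *(a) $\mathbb E\xi_1\ge1/4$;*
- *(b) $P_N\lfloor N^{-1/2}/w_N\rfloor\to\infty$, where $P_N=P(\xi_1=\dots=\xi_N=0)$;*
- *(c) for $v\le2w_N$, the $v$-thinning of $\xi$ has $\rho(m)\le e^{-\Lambda(m)}$ for all $m\ge1$.*

*Then there is a strictly stationary uniform sequence with $\rho(m)\le e^{-\Lambda(m)}$ for all $m\ge1$ and with the following property. Almost surely, for infinitely many $N$, some $n\in[N/2,N]$ has $E_4-E_3\ge w_N/4$. The same holds with $\rho^*$ in place of $\rho$ in both hypothesis and conclusion.*

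*Proof* Choose even $N_l$ increasing so fast that their windows are disjoint subsets of $(0,1)$ of total length at most $1/2$, and

$$\sum_l(1-P_{N_l})^{\lfloor N_l^{-1/2}/w_{N_l}\rfloor}<\infty.\tag{6}$$

In the window of $N_l$ take the cells of length $w_{N_l}$, and enumerate all cells as $C_1,C_2,\dots$. To each $C_c$ attach a copy $\xi^c$ of the corresponding $\xi^{(N_l)}$ and independent Bernoulli variables $V_i^c$ with parameter

$$v_c=\frac{|C_c|}{1-\sum_{b<c}|C_b|}\le2|C_c|.$$

Take also independent uniform variables $U_i$. All these sequences are mutually independent.

Let $c(i)$ be the least $c$ with $V_i^c=1$, or $\infty$ if there is none. Then $P(c(i)=c)=|C_c|$. Split $C_c$ into a lower part of length $|C_c|\,\mathbb E\xi_1^c$ and an upper part. Using $U_i$, draw $X_i$ uniformly from

- the lower part of $C_c$, if $c(i)=c$ and $\xi_i^c=1$;
- the upper part of $C_c$, if $c(i)=c$ and $\xi_i^c=0$;
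- the complement of all cells, if $c(i)=\infty$.

The sequence is strictly stationary and uniform. Since $X_i$ is a function of $U_i$ and $(V_i^c,V_i^c\xi_i^c)_{c\ge1}$, Lemma 2 and (c) give the mixing bound.

By (6), almost surely for all large $l$, some cell in the window of $N_l$ has $\xi_1^c=\dots=\xi_{N_l}^c=0$. Its lower part has length at least $w_{N_l}/4$ and is missed by $X_1,\dots,X_{N_l}$.

Define $X_i'$ like $X_i$, but drawn from the whole cell when $c(i)<\infty$. The $X_i'$ are independent and uniform. At points outside the cells, their empirical distribution function agrees with that of the $X_i$. Thus (5) holds infinitely often, and the first part of Lemma 5 finishes the proof. □

**Theorem 2** *For every $\Lambda\in\mathcal L$ and every $F$ satisfying (D) there is a strictly stationary sequence with marginal $F$ such that $\rho^*(n)\le e^{-\Lambda(n)}$ for all $n\ge1$ and*

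$$\limsup_{n\to\infty}\frac{n\Lambda(n)(E_4-E_3)}{\log^2n}>0\quad a.s.$$

*Proof* We verify the hypotheses of Lemma 6. The conditional probability that $\xi_i=1$ will be lowered to zero in $H$ steps, each of them rare and hard to detect. For large $N$ put

$$L=2N,\quad\lambda=\Lambda(L),\quad\tau=\frac{e^{-2\lambda}}8,\quad H=\Big\lfloor\frac{\log N}{12\lambda}\Big\rfloor,\quad w_N=\frac{\lambda H^2}{72N}.$$

Then $w_N$ has order $\log^2N/(N\Lambda(N))$.

Let $\zeta_j$, $j\in\mathbb Z$, be independent variables on $\{0,1,\dots\}$ with

$$P(\zeta_j=h+1)=r(h)P(\zeta_j=h),\qquad r(0)=\tau/L,\qquad r(h)=\tau\quad(h\ge1).$$

Define

$$G_i=1+\sum_{i-L<j\le i}(2^{\zeta_j}-1),\qquad\theta_i=\frac12\Big(1-\frac{\log_2G_i}H\Big)_+^2.$$

Given $\zeta$, let the $\xi_i$ be independent Bernoulli$(\theta_i)$ variables.

*Conditions (a) and (b).* Since $P(\zeta_j\ne0)\le2\tau/L$, we have $P(G_i=1)\ge1/2$, which gives (a). If $\zeta_j=H$ for some $-N<j\le0$, then $\theta_1=\dots=\theta_N=0$. As $P(\zeta_j=H)\ge\tau^H/(4N)$, for large $N$ we get

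$$P_N\ge\tau^H/8\ge e^{-3\lambda H}/8\ge N^{-1/4}/8.$$

This gives (b).

*Condition (c).* Let $Y$ be the $v$-thinning of $\xi$, with $v\le2w_N$. Let $f$ be a bounded function of $(Y_i)_{i\in A}$, with $A$ finite, and put $\bar f(\zeta)=\mathbb E(f|\zeta)$. We claim that

$$\mathrm{Var}\,\bar f\le e^{-\lambda}\,\mathbb Ef^2.\tag{7}$$

For a function $\psi$ on $\{0,1,\dots\}$ put $d_h=\psi(h+1)-\psi(h)$. The Cauchy–Schwarz inequality gives $(\psi(m)-\psi(0))^2\le\sum_{h<m}2^{m-h}d_h^2$. Hence

$$\mathrm{Var}\,\psi(\zeta_0)\le\sum_hd_h^2\,\frac{2P(\zeta_0=h+1)}{1-2\tau}\le4\,\mathbb E\big[r(\zeta_0)d_{\zeta_0}^2\big].$$

Write $\zeta+e_j$ for $\zeta$ with its $j$-th coordinate increased by one. The Efron–Stein inequality now yields

$$\mathrm{Var}\,\bar f\le4\,\mathbb E\sum_jr_ja_j^2,\qquad r_j=r(\zeta_j),\quad a_j=\bar f(\zeta+e_j)-\bar f(\zeta).\tag{8}$$

Fix $\zeta$ and write $\mathbb E_\zeta$ for conditional expectation. Put $c_{ij}=2^{\zeta_j}/G_i$ if $i-L<j\le i$, and $c_{ij}=0$ otherwise. Then

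$$c_{ij}\le1,\qquad\sum_ic_{ij}\le L,\qquad\sum_jr_jc_{ij}\le\frac{\tau+2\tau(G_i-1)}{G_i}\le2\tau.\tag{9}$$

Passing to $\zeta+e_j$ multiplies $G_i$ by $1+c_{ij}$. It therefore lowers $\theta_i$ by an amount $t_{ij}$ with $0\le t_{ij}\le3\sqrt{\theta_i}\,c_{ij}/H$.

Let $R_j$ be the likelihood ratio of $(Y_i)_{i\in A}$ under $\zeta+e_j$ with respect to $\zeta$. It exists because $\theta_i\le1/2$ and $\theta_i$ does not increase. By conditional independence,

$$\Gamma_{jk}:=\mathbb E_\zeta(R_j-1)(R_k-1)=\prod_{i\in A:\ \theta_i>0}\Big(1+\frac{v\,t_{ij}t_{ik}}{\theta_i(1-\theta_i)}\Big)-1.$$

We have $18vL/H^2\le\lambda$, and $e^{\lambda x}-1\le xe^\lambda$ for $0\le x\le1$. Consequently

$$0\le\Gamma_{jk}\le\exp\Big(\frac{18v}{H^2}\sum_ic_{ij}c_{ik}\Big)-1\le\frac{e^\lambda}L\sum_ic_{ij}c_{ik}.$$

By (9), $\sum_kr_k\Gamma_{jk}\le2\tau e^\lambda$. Since $a_j=\mathbb E_\zeta[f(R_j-1)]$, it follows that

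$$\begin{aligned}\Big(\sum_jr_ja_j^2\Big)^2&=\Big(\mathbb E_\zeta\Big[f\sum_jr_ja_j(R_j-1)\Big]\Big)^2\\&\le\mathbb E_\zeta f^2\sum_{j,k}r_jr_ka_ja_k\Gamma_{jk}\le2\tau e^\lambda\,\mathbb E_\zeta f^2\sum_jr_ja_j^2,\end{aligned}$$

where we used $2a_ja_k\le a_j^2+a_k^2$. Together with (8) and $8\tau e^\lambda=e^{-\lambda}$, this proves (7).

Let $f,g$ be bounded centered functions of disjoint finite sets of the $Y_i$. They are independent given $\zeta$, so (7) gives

$$|\mathbb Efg|=|\mathrm{Cov}(\bar f,\bar g)|\le e^{-\lambda}\|f\|_2\|g\|_2.$$

By approximation, $Y$ has $\rho^*(1)\le e^{-\Lambda(L)}$. It also has $\rho^*(L)=0$, since index sets at distance at least $L$ use disjoint sets of the $\zeta_j$. Thus (c) holds for $\rho^*$, and Lemma 6 applies. □

**Theorem 3** *For every $\Lambda\in\mathcal L$ and every $F$ satisfying (D) there is a strictly stationary sequence with marginal $F$ such that $\rho(n)\le e^{-\Lambda(n)}$ for all $n\ge1$ and*

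$$\limsup_{n\to\infty}\frac{\Lambda(n)\log\big(n(E_4-E_3)\big)}{\log n}=\frac{\log2}2\quad a.s.$$

*Proof* The upper bound follows from Theorem 1. For the lower bound put, for large $N$,

$$\lambda=\Lambda(N^2),\quad\kappa=\frac{\lambda+2\log\lambda}{\log2},\quad\ell=\big\lceil3N^{1-1/(2\kappa+4)}\big\rceil,\quad w_N=\frac{e^{-\lambda}}{4\ell}.$$

By Remark 1, $\ell\le N$ and

$$\log(Nw_N)=\frac{\log N}{2\kappa+4}-\lambda+O(1)\sim\frac{\log2}2\,\frac{\log N}{\Lambda(N)}.$$

It remains to verify the hypotheses of Lemma 6.

Take a Poisson process of closed intervals in $\mathbb R$. Their left endpoints have rate $1/N$, and their lengths are independent with tail function

$$T(x)=(1+x/\ell)^{-\kappa}e^{-x/N},\qquad x\ge0.$$

Put $\xi_i=1$ if no interval contains $i$, and $\xi_i=0$ otherwise.

*Conditions (a) and (b).* The mean number of intervals containing a point is $N^{-1}\int_0^\infty T\le1$, so $\mathbb E\xi_1\ge e^{-1}$. The mean number containing $[0,N]$ is at least $T(2N)\ge e^{-2}(3N/\ell)^{-\kappa}$. Hence, for an absolute constant $c>0$,

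$$P_N\lfloor N^{-1/2}/w_N\rfloor\ge cN^{1/2}(3N/\ell)^{-\kappa-1}\ge cN^{1/(2\kappa+4)}\to\infty.$$

*Mixing of $\xi$.* We show that for $m\ge\ell$ and large $N$,

$$\rho_\xi(m)\le\eta:=\pi(\kappa+1)2^{-\kappa}e^{-m/N}\le\tfrac12e^{-\lambda-m/N}.\tag{10}$$

The second inequality follows from the choice of $\kappa$.

Let $\Pi_-$ be the point process of the numbers $a$ such that $-a$ is the left endpoint of an interval containing $0$. Let $\Pi_+$ consist of the numbers $b$ such that $m+b$ is the right endpoint of an interval containing $m$. The past $(\xi_i)_{i\le0}$ is determined by $\Pi_-$ and the intervals inside $(-\infty,0)$. The future $(\xi_i)_{i\ge m}$ is determined by $\Pi_+$ and the intervals inside $(m,\infty)$. By Lemma 2, it suffices to bound the maximal correlation between $\Pi_-$ and $\Pi_+$.

Both have intensity $\mu(da)=N^{-1}T(a)\,da$. The intervals containing both $0$ and $m$ have intensity $N^{-1}|T'(a+b+m)|\,da\,db$. Since $m\ge\ell$,

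$$1+\frac{a+b+m}\ell\ge2\sqrt{(1+a/\ell)(1+b/\ell)}.$$

Using $|T'(x)|=(\kappa/(\ell+x)+1/N)T(x)$ and $ye^{-y/2}\le1$, we obtain

$$|T'(a+b+m)|\le\frac\eta\pi\,\frac{\sqrt{T(a)T(b)}}{a+b}.$$

By Hilbert's inequality, the kernel $1/(a+b)$ has norm $\pi$ on $L^2(0,\infty)$. So the bilinear form

$$(u_1,u_2)\mapsto\frac1N\iint u_1(a)u_2(b)\,|T'(a+b+m)|\,da\,db\tag{11}$$

has norm at most $\eta$ on $L^2(\mu)\times L^2(\mu)$.

We now use Theorem 1.1 of Last and Penrose (2011). It states that square-integrable functions $f,g$ of a Poisson process $\Pi$ with $\sigma$-finite intensity $\nu$ satisfy

$$\mathrm{Cov}(f,g)=\sum_{r\ge1}\frac1{r!}\langle f_r,g_r\rangle_{L^2(\nu^r)},$$

where $f_r(y_1,\dots,y_r)=\mathbb ED_{y_1}\cdots D_{y_r}f(\Pi)$ and $D_yf(\Pi)=f(\Pi+\delta_y)-f(\Pi)$.

Apply it to the process of intervals, with $f$ a bounded function of $\Pi_-$ and $g$ a bounded function of $\Pi_+$. The kernel $f_r$ vanishes unless all its arguments contain $0$, and then it depends only on $a_1,\dots,a_r$. The analogous statement holds for $g_r$. Thus $\langle f_r,g_r\rangle$ is a value of the $r$-th tensor power of (11), and

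$$|\langle f_r,g_r\rangle|\le\eta^r\|f_r\|\,\|g_r\|.$$

As $\eta\le1$, the Cauchy–Schwarz inequality and the same formula for the variances give $|\mathrm{Cov}(f,g)|\le\eta\sqrt{\mathrm{Var}f\,\mathrm{Var}g}$. This proves (10).

*Condition (c).* Let $Y$ be the $v$-thinning of $\xi$, with $v\le2w_N$. Let $f$ and $g$ be centered square-integrable functions of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge1}$. The conditional moments of $f$ given $V$ depend only on $(V_i)_{i\le0}$, and those of $g$ only on $(V_i)_{i\ge1}$. In particular, $\mathbb Efg=\mathbb E\,\mathrm{Cov}(f,g|V)$.

Let $A_-$ be the event that $V_i=1$ for some $-\ell<i\le0$, and $A_+$ the event that $V_i=1$ for some $1\le i\le\ell$. Each has probability at most $v\ell$. Outside $A_-\cap A_+$, the variables $\xi_i$ revealed in the past and in the future are at distance at least $\ell$. Therefore

$$\begin{aligned}|\mathbb Efg|&\le\rho_\xi(\ell)\|f\|_2\|g\|_2+\mathbb E\Big[I_{A_-}\sqrt{\mathbb E(f^2|V)}\Big]\,\mathbb E\Big[I_{A_+}\sqrt{\mathbb E(g^2|V)}\Big]\\&\le(\rho_\xi(\ell)+v\ell)\|f\|_2\|g\|_2\le e^{-\lambda}\|f\|_2\|g\|_2.\end{aligned}$$

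So $\rho_Y(m)\le e^{-\lambda}\le e^{-\Lambda(m)}$ for $m\le N^2$. For $m>N^2$ and large $N$, Lemma 2 and (10) give

$$\rho_Y(m)\le\rho_\xi(m)\le e^{-\sqrt m}\le e^{-\Lambda(m)}.$$

Thus (c) holds. □

For NA we need a Gaussian fact of the type proved by Joag-Dev et al. (1983). We recall its proof because our vectors may be degenerate.

**Lemma 7** *Let $(Z,Z')$ be a centered Gaussian vector with $\mathrm{Cov}(Z_a,Z_b')\le0$ for all $a,b$. Then $\mathrm{Cov}(f(Z),g(Z'))\le0$ for all bounded nondecreasing Borel functions $f,g$.*

*Proof* Let $Z''$ be a copy of $Z'$ independent of $(Z,Z')$. For smooth $f,g$ with bounded derivatives, Gaussian interpolation gives

$$\mathrm{Cov}(f(Z),g(Z'))=\sum_{a,b}\mathrm{Cov}(Z_a,Z_b')\int_0^1\mathbb E\Big[\partial_af(Z)\,\partial_bg\big(tZ'+\sqrt{1-t^2}Z''\big)\Big]dt\le0.$$

For the general case it suffices to treat indicators of upper sets. Such a set is approximated in measure by closed upper sets $C=K+[0,\infty)^d$ with $K$ compact. The indicator of $C$ is the limit of the nondecreasing functions $(1-j\,\mathrm{dist}(\cdot,C))_+$, which can be mollified. □

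**Theorem 4** *For every $F$ satisfying (D) there is a strictly stationary NA sequence with marginal $F$ such that*

$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,(E_4-E_3)>0\quad a.s.$$

*Proof* Let $W_i$ be independent standard normal variables with distribution function $\Phi$, and let $z=\Phi^{-1}(p)$. A constant $c>0$ will be chosen below. For $l\ge2$ put

$$N_l=4^l,\qquad a_l=c\sqrt{\log l/N_l},\qquad B_l=(z+a_{l+1},z+a_l],$$
$$s_l=\Phi(z+a_{l+1}),\qquad h_l=\tfrac12P(W_1\in B_l),$$
$$M_{i,l}=\frac1{N_l}\sum_{r=1}^{N_l}W_{i+r},\qquad Z_{i,l}=W_i-M_{i,l}.$$

Note that $h_l$ has order $a_l$. Let $\Psi_l$ be the conditional distribution function of $Z_{i,l}$ given $W_i\in B_l$. It is continuous, with values in $(0,1)$. Define

$$X_i=\begin{cases}s_l+2h_l\Psi_l(Z_{i,l}),&\text{if }W_i\in B_l\text{ for some }l\ge2,\\ \Phi(W_i),&\text{otherwise.}\end{cases}$$

Given $W_i\in B_l$, the variable $X_i$ is uniform on $\Phi(B_l)$. So the sequence is strictly stationary and uniform on $(0,1)$.

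*Negative association.* Set $M_{i,1}=0$ and $Z_{i,1}=W_i$. Then $X_i$ is a coordinatewise nondecreasing function of $(Z_{i,l})_{l\ge1}$. For $t>i$, the covariance $\mathrm{Cov}(M_{i,l},W_t)$ is nonnegative and nonincreasing in $t$. Hence, for $i<j$ and all $l,m$,

$$\mathrm{Cov}(Z_{i,l},Z_{j,m})=-\mathrm{Cov}(M_{i,l},W_j-M_{j,m})\le0.$$

By Lemma 7, the sequence defined using only $B_2,\dots,B_L$ is NA. Its $i$-th term equals $X_i$ for all sufficiently large $L$. By bounded convergence, $\{X_i\}$ is NA.

*An empty interval.* Since $M_{i,l}$ is symmetric and independent of $W_i$, we have $\Psi_l(z+a_l)\ge1/2$. If $W_i\in B_l$ and $M_{i,l}\le-a_l$, then $Z_{i,l}>z+a_l$, so $X_i\ge s_l+h_l$. Consequently,

$$\max_{i\le N_l}M_{i,l}\le-a_l\quad\Longrightarrow\quad X_1,\dots,X_{N_l}\notin(s_l,s_l+h_l).\tag{12}$$

Also, $X_i\le s_l$ if and only if $W_i\le z+a_{l+1}$.

*Position of the interval.* Put $S_n=\sum_{i\le n}W_i$, $S_n'=\sum_{i\le n}(I(W_i\le z)-p)$ and $d_n=\sqrt{2n\log\log n}$. The steps of the walk $(S_n,S_n')$ have exponential moments and a nonsingular covariance matrix.

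We use the functional law of the iterated logarithm of Strassen (1964), transferred to this walk by the strong approximation of Einmahl (1989). It shows that any path starting at zero with a sufficiently small Lipschitz constant is almost surely a uniform limit point of the interpolated paths $(S_{nt},S'_{nt})/d_n$, $0\le t\le1$. Thus there is $b>0$, depending only on $p$, such that almost surely, for infinitely many $n$, the rescaled path is within $b/64$ of

$$t\mapsto\big(-bt,\ b\min\{t,\tfrac3{16}-2t\}\big)$$

in each coordinate. Set $c=b/32$.

For such a large $n$ choose $l$ with $n/8<N_l\le n/2$. Then $a_l\le3cd_n/n$ and $N_la_l\le cd_n$. For $i\le N_l$,

$$M_{i,l}=\frac{S_{i+N_l}-S_i}{N_l}\le-\frac{bd_n}n+\frac{bd_n}{32N_l}\le-\frac{3bd_n}{4n}\le-a_l,$$

so (12) applies. For $n_1=\lfloor n/16\rfloor$ we have $S'_{n_1}>0$, and hence $F_{n_1}(s_l)\ge p$.

The number of $i\le N_l$ with $z<W_i\le z+a_{l+1}$ is binomial with mean at most $N_la_l/2$. By Chebyshev's inequality and the Borel–Cantelli lemma, it is almost surely at most $N_la_l$ for all large $l$. Therefore

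$$N_l(F_{N_l}(s_l)-p)\le S'_{N_l}+N_la_l\le-\frac{3bd_n}{64}+\frac{bd_n}{32}<0.$$

By Lemma 5, $E_4-E_3\ge h_l$ for some sample size in $[n_1,N_l]$. This size is comparable to $N_l$, and $h_l$ has order $(\log\log N_l/N_l)^{1/2}$. □

We finish with the $\rho^*$- and $\rho$-mixing assumptions of Dudek and Kuczmaszewska (2024).

**Corollary 1** *Let $\{X_n,n\ge1\}$ be identically distributed and satisfy (D).*

1. *Under $\rho^*$-mixing, $\Delta_n=o(\log^2n/n)$ almost surely. For any positive $\varepsilon_n\to0$, some strictly stationary $\rho^*$-mixing sequence with marginal $F$ has $\limsup n\Delta_n/(\varepsilon_n\log^2n)=\infty$ almost surely.*
2. *If $q\ge2$ and $\sum_j\rho^{2/q}(2^j)<\infty$, then*
$$\limsup_{n\to\infty}\frac{\log\log n}{\log n}\,\log(n\Delta_n)\le\frac{\log2}q\quad a.s.$$
*Equality holds for some strictly stationary sequence with marginal $F$ satisfying this condition.*

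*Proof* By Remark 1, every $\rho^*$-mixing sequence satisfies part 2 of Theorem 1 for some $\Lambda\in\mathcal L$. For sharpness, apply Theorem 2 with a function $\Lambda$ such that $\Lambda(n)\le\varepsilon_n^{-1/2}$ for large $n$.

In part 2, monotonicity and summability give $\rho^{2/q}(2^j)=o(1/j)$. So Theorem 1 applies with $\Lambda(x)=\frac q2\log\log x$ for large $x$. For equality, apply Theorem 3 with $\Lambda(x)=\frac q2(\log\log x+2\log\log\log x)$ for large $x$. The resulting sequence has $\rho^{2/q}(2^j)=O(1/(j\log^2j))$. □

**Remark 2** By (2) and Theorem 4, no main term can give both $E_3$ and $E_4$ an almost sure remainder $o((\log\log n/n)^{1/2})$ for all stationary NA sequences, even with a uniform marginal. So the exponent $1/2$ in the common NA representation of Dudek and Kuczmaszewska (2024, Theorem 5 and Remark 6) cannot be increased by adding further terms. Under (D) and any of the three mixing conditions, by contrast, $\Delta_n\le n^{-1+o(1)}$ almost surely, whatever the mixing rate. An almost sure expansion of one estimator with remainder $O(n^{-a})$, $a<1$, then holds for all eight.

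## References

Babu GJ, Singh K (1978) On deviations between empirical and quantile processes for mixing random variables. J Multivar Anal 8:532–549

Bahadur RR (1966) A note on quantiles in large samples. Ann Math Stat 37:577–580

Bradley RC (1992) On the spectral density and asymptotic normality of weakly dependent random fields. J Theor Probab 5:355–373

Bradley RC (2005) Basic properties of strong mixing conditions. A survey and some open questions. Probab Surv 2:107–144

Bryc W, Smoleński W (1993) Moment conditions for almost sure convergence of weakly correlated random variables. Proc Am Math Soc 119:629–635

Csáki P, Fischer J (1963) On the general notion of maximal correlation. Magyar Tud Akad Mat Kutató Int Közl 8:27–51

Deheuvels P (1984) Strong limit theorems for maximal spacings from a general univariate distribution. Ann Probab 12:1181–1193

Devroye L (1981) Laws of the iterated logarithm for order statistics of uniform spacings. Ann Probab 9:860–867

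Dielman T, Lowry C, Pfaffenberger R (1994) A comparison of quantile estimators. Commun Stat Simul Comput 23:355–371

Dudek D, Kuczmaszewska A (2024) Some practical and theoretical issues related to the quantile estimators. Stat Papers. https://doi.org/10.1007/s00362-024-01543-3

Einmahl U (1989) Extensions of results of Komlós, Major, and Tusnády to the multivariate case. J Multivar Anal 28:20–68

Gao Y, Hou Y, Lin Z (2026) Nearest-neighbor radii under dependent sampling. arXiv:2605.14343

Joag-Dev K, Perlman MD, Pitt LD (1983) Association of normal random variables and Slepian's inequality. Ann Probab 11:451–455

Joag-Dev K, Proschan F (1983) Negative association of random variables with applications. Ann Stat 11:286–295

Last G, Penrose MD (2011) Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab Theory Relat Fields 150:663–690

Ling NX (2008) The Bahadur representation for sample quantiles under negatively associated sequences. Stat Probab Lett 78:2660–2663

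Nagaraja HN, Bharath K, Zhang F (2015) Spacings around an order statistic. Ann Inst Stat Math 67:515–540

Peligrad M, Gut A (1999) Almost-sure results for a class of dependent random variables. J Theor Probab 12:87–104

Sen PK (1972) On the Bahadur representation of sample quantiles for sequences of φ-mixing random variables. J Multivar Anal 2:77–95

Shao QM (1995) Maximal inequalities for partial sums of ρ-mixing sequences. Ann Probab 23:948–965

Shao QM (2000) A comparison theorem on moment inequalities between negatively associated and independent random variables. J Theor Probab 13:343–356

Strassen V (1964) An invariance principle for the law of the iterated logarithm. Z Wahrsch Verw Gebiete 3:211–226

Xing G, Yang S (2011) A remark on the Bahadur representation of sample quantiles for negatively associated sequences. J Korean Stat Soc 40:277–280

Xu SF, Ge L, Miao Y (2013) On the Bahadur representation of sample quantiles and order statistics for NA sequences. J Korean Stat Soc 42:1–7
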